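\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ET}{\mathbb{E}_{\mathbb{T}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Vs}{V^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RU}{\mathsf{U}}
\newcommand{\RF}{\mathsf{F}}
\newcommand{\reg}[1]{\textnormal{\ \small$[\,#1\,]$}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\sd}{sd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Average-Case Complexity of Policy Iteration:\\
Exact Asymptotics on Sparse Random MDPs, Uniformly in the Discount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

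\begin{abstract}\noindent
We determine the number of iterations that Howard's policy iteration performs
on a sparse random Markov decision process.  The process has $n$ states and
$A$ actions per state.  Each action has $b$ equally likely successors, drawn
uniformly at random, and an independent uniform reward.  For fixed $A\ge2$
and $b\ge10A$, the iteration count is
$(1+o(1))\sqrt{2\ln n/\ln(b/\gamma)}$ in probability, uniformly over discount
factors $\gamma$ bounded away from zero.  The discount may approach one at any
speed, and the average-reward count is $(1+o(1))\sqrt{2\ln n/\ln b}$.  For a
fixed discount, the formula holds for every $b\ge1$.  The upper bound couples
the first iterations to a recursion on a tree, and then traces each surviving
error along a path of nearly tied decisions.  The lower bound finds such a
path among the transient states, where it cannot influence the rest of the run.
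\end{abstract}

\section{Introduction}\label{sec:intro}

Policy iteration evaluates the current policy exactly and then switches every
state to a greedy action \cite{howard}.  When the discount factor $\gamma$ is
close to one, it can take exponentially many iterations
\cite{fearnley,hollanders,zhongye}.  For undiscounted objectives,
superpolynomial lower bounds even survive perturbation of the rewards and
transition probabilities \cite{christ}.  In practice it usually stops after a
handful of iterations, on large problems and at long horizons.  Explaining
this is a long-standing question; see the discussions in \cite{christ,loff24}.

We study its average-case form: how many iterations does the algorithm take
on a random sparse Markov decision process (MDP), and does the count grow with
the horizon?  Our model is the equal-weight version of the Garnet family, a
standard benchmark in reinforcement learning \cite{archibald,bhatnagar}.  We
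find the count to first order, including its constant.

For this model, the best earlier bound known to us combines
$\gamma$-contraction \cite{scherrer} with a lower bound on the smallest action
gap.  It is of order $(1-\gamma)^{-1}\ln(n/(1-\gamma))$.  We replace $\ln n$
by its square root and, for $b\ge10A$, remove the factor $(1-\gamma)^{-1}$.

\subsection{Regimes and analysis}

We distinguish two regimes for the branching factor $b$ and the range $I$ of
the discount:
\begin{equation}
\RU:\quad b\ge10A,\quad I=[\gamma_0,1);
\qquad\qquad
\RF:\quad b\ge1,\quad I=[\gamma_0,\gamma_1],
\label{eq:regimes}
\end{equation}
where $0<\gamma_0\le\gamma_1<1$.  A statement without a tag holds in both.

The formula has a short heuristic explanation.  An isolated error reaches a
predecessor state reduced by the factor $\rho=\gamma/b$.  It causes a wrong
decision there only if the action gap is smaller still.  Surviving for $k$
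iterations therefore requires gaps below $\rho,\rho^2,\ldots,\rho^k$ along a
path.  This has probability about $\rho^{k^2/2}$, which equals $1/n$ at
$k=\sqrt{2\ln n/\ln(1/\rho)}$.  The main work is to show that errors become
isolated.  When $\gamma$ is close to one, evaluation is global, the greedy
step is discontinuous, and discounting supplies no useful contraction.

\paragraph{Main results.}
\begin{enumerate}[label=\textnormal{(C\arabic*)},leftmargin=3.1em,itemsep=2pt]
\item \emph{Exact iteration count.}
In both regimes the count is $(1+o(1))\sqrt{2\ln n/\ln(b/\gamma)}$
(Theorem~\ref{thm:main}).  The result extends to average reward
(Corollary~\ref{cor:average}).
\item \emph{Error propagation without a horizon factor.}
Once the error is small on average over every neighborhood, any larger error
is witnessed by a short walk through earlier wrong decisions
(Lemma~\ref{lem:window}).
\item \emph{Control of the first iterations.}
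For order $\ln\ln n$ iterations, the algorithm agrees at most states of every
neighborhood with a local recursion whose residual decays superlinearly
(Lemma~\ref{lem:tree} and Proposition~\ref{prop:entry}).
\item \emph{A matching lower bound.}
Some transient state is still wrong shortly before the stated time
(Proposition~\ref{prop:lower}).
\end{enumerate}

Section~\ref{subsec:related} compares these results with worst-case,
smoothed, and action-gap analyses.

\section{Model and algorithm}\label{sec:model}

Fix $A\ge2$ and $b\ge1$, and put $d:=Ab$.  The states are $[n]$ and the actions
are $[A]$.  Each \emph{slot} $(x,a,j)\in[n]\times[A]\times[b]$ has a uniform
target $\sigma(x,a,j)\in[n]$.  Each pair $(x,a)$ has a reward $g(x,a)$ uniform
on $[0,1]$.  All these variables are independent.  The \emph{graph} has one
directed edge $x\to\sigma(x,a,j)$ for each slot.  For $v\in\mathbb R^n$, define
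\[
P_av(x):=\frac1b\sum_{j=1}^bv(\sigma(x,a,j)),\qquad
Q_v(x,a):=g(x,a)+\gamma P_av(x),\qquad
Tv(x):=\max_aQ_v(x,a).
\]
A policy $\pi:[n]\to[A]$ has kernel $P_\pi$ and operator
$T^\pi v(x):=Q_v(x,\pi(x))$.  The fixed points of $T^\pi$ and $T$ are $V^\pi$
and $\Vs$.  Howard's algorithm is
\begin{equation}
\pi_{k+1}(x):=\arg\max_aQ_{V_k}(x,a),\qquad V_{k+1}:=V^{\pi_{k+1}},
\label{eq:howard}
\end{equation}
with ties resolved by the smallest index.  It starts from either $V_0=0$ or
$V_0=V^{\pi_0}$ with $\pi_0\equiv1$.  By symmetry, the second choice covers
every initial policy that is independent of the instance.  The iteration
count is $K:=\min\{k\ge1:V_k=\Vs\}$; after that time $V_k$ stays equal to $\Vs$.

\begin{theorem}[Average-case iteration count]\label{thm:main}
Let $\kappa:=\sqrt{2\ln n/\ln(b/\gamma)}$.  In each regime
of~\eqref{eq:regimes}, for every $\zeta>0$,
\[
\lim_{n\to\infty}\ \sup_{\gamma\in I}\
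\Prob\bigl(|K-\kappa|>\zeta\kappa\bigr)=0 .
\]
\end{theorem}

\noindent\emph{Proof:} Combine Propositions~\ref{prop:upper}
and~\ref{prop:lower}.

\medskip
\noindent\textbf{Standing conventions.}  Put $L:=\ln n$ and $\rho:=\gamma/b$.
In both regimes $\rho$ stays in a compact subset of $(0,1)$, so
$\kappa=\Theta(\sqrt L)$.  Constants may depend on $A,b,I$, but not on $n$ or
$\gamma$.  Inequalities are asserted for sufficiently large $n$.  ``With high
probability'' (whp) means with probability tending to one uniformly over
$\gamma\in I$.  Deterministic arguments take place on the high-probability
events already established; we never condition on these events.

Write $\|v\|$ for the supremum norm and $\spn(v):=\max v-\min v$.  The operator
\[
\M v:=\gamma\max_aP_av
\]
is monotone, subadditive, and positively homogeneous, and $\|\M v\|\le\|v\|$.
The action gap, the value error, and the gap of the selected action are
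\[
\Delta(x,a):=\Vs(x)-Q_{\Vs}(x,a),\qquad e_k:=\Vs-V_k,\qquad
f_k(x):=\Delta(x,\pi_k(x)).
\]
All three are nonnegative.  The definitions give
\begin{equation}
e_k=f_k+\gamma P_{\pi_k}e_k\quad(k\ge1),\qquad
\pi_{k+1}(x)\ \text{minimizes}\ \Delta(x,a)+\gamma P_ae_k(x)\quad(k\ge0).
\label{eq:basic}
\end{equation}

\subsection{Local geometry, mixing, and action gaps}

Let $\Ball(x,r)$ be the set of states reachable from $x$ in at most $r$ steps.
It has at most $2d^r$ elements.  Call it a \emph{tree} if distinct walks of
length at most $r$ from $x$ have distinct endpoints.  Put
$\ell:=\lfloor L/(10\ln d)\rfloor$.  A random set $B\subseteq[n]$ is
\emph{$p$-thin} if
\[
\Prob(y_1,\ldots,y_j\in B\mid\text{graph})\le p^j
\]
whenever the balls $\Ball(y_i,\lfloor\ell/2\rfloor)$ are pairwise disjoint trees.

\begin{lemma}[Local geometry and thin sets]\label{lem:geometry}
Whp, breadth-first search to depth $\ell$ from each state meets at most one
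edge into an already discovered state.  On this event:
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em,nosep]
\item $\M^r\one_B(x)\le2\rho^r|B\cap\Ball(x,r)|$ for all $x$, $B$, and $r\le\ell$;
\item if $5\le r\le\ell/2$ and $B$ is $d^{-2r}$-thin, then
$\|\M^r\one_B\|\le2L^2\rho^r$, except with probability at most $1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
A search reveals at most $2n^{1/10}$ edges and states.  Two collisions have
probability $O(n^{4/10-2})$, and a union bound gives the first assertion.

A walk of length at most $\ell$ from $x$ is determined by its endpoint and by
the number of times it uses the extra edge.  If that edge closes a directed
cycle, different numbers of uses give different lengths.  Otherwise it is used
at most once.  Thus at most two walks of length $r$ share an endpoint.  Each
contributes at most $\rho^r$, proving~(i).

For~(ii), fix $x$ and a search depth $t\le r$.  Discard the state at this depth,
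if any, on the search path to the tail of the extra edge.  The remaining
states have disjoint tree balls of radius $\lfloor\ell/2\rfloor$.  The
probability that $\lceil L\rceil$ of them lie in $B$ is at most
$d^{-rL}\le n^{-3}$.  After a union bound over $x$ and $t$, every ball of
radius $r$ contains at most $(r+1)(L+1)\le L^2$ states of $B$.  Apply~(i).
\end{proof}

\begin{lemma}[Span contraction for all policies]\label{lem:mixing}
Whp, for $F=T$ and every $F=T^\pi$, and for all $v,v'$,
\begin{equation}
\sum_{t\ge0}\spn(F^tv-F^tv')\le L^2\spn(v-v').
\label{eq:mixing}
\end{equation}
In particular, taking $v=F0$ and $v'=0$, the spans of $\Vs$ and of every
$V^\pi$ are at most $L^2$.
\end{lemma}

\noindent\emph{Proof:} See Appendix~\ref{app:proofs}.

\begin{lemma}[Local resolvent bound]\label{lem:resolvent}
Let $F$ satisfy~\eqref{eq:mixing}, with fixed point $V_F$.  Let $r\ge0$ and
$w:=|Fv-v-c|$ for a constant $c$.  Then, for some constant $c'$,
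\[
|V_F-v-c'|\le\sum_{t<r}\M^tw+L^2\|\M^rw\|.
\]
\end{lemma}

\begin{proof}
The inequality $|Fu-Fu'-\gamma c|\le\M|u-u'-c|$ gives
$|F^{t+1}v-F^tv-\gamma^tc|\le\M^tw$.  Sum this over $t<r$.
By~\eqref{eq:mixing}, the remainder $V_F-F^rv$ has span at most
$L^2\spn(F^{r+1}v-F^rv)\le2L^2\|\M^rw\|$.
\end{proof}

Define the sets of nearly tied states
\[
G(u):=\{x:0<\Delta(x,a)\le u\text{ for some }a\},\qquad G_r:=G(d^{-5r}).
\]
The next lemma is a joint form of the isolation argument \cite{mvv,loff24}.

\begin{lemma}[Joint margin]\label{lem:margin}
For distinct states $y_1,\ldots,y_j$ and $u_1,\ldots,u_j>0$,
\begin{equation}
\Prob\bigl(y_i\in G(u_i)\text{ for all }i\mid\text{graph}\bigr)
\le\prod_{i=1}^j(Au_i).
\label{eq:margin}
\end{equation}
Moreover, the following hold whp:
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em,nosep]
\item $G(n^{-2})$ is empty;
\item for $1\le r\le\ell$, each ball of radius $r$ contains at most $2L/r$
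states of $G_r$, and $\|\M^r\one_{G_r}\|\le4L\rho^r$;
\item for $\ln L\le r\le\ell$, no state of $G_r$ lies on a directed cycle of
length at most $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix actions $a_i$.  If every $\Delta(y_i,a_i)$ is positive, then $\Vs$ is also
the optimal value of the MDP with these $j$ pairs deleted.  The latter value
is independent of their rewards.  Given the other rewards, the event
$\{0<\Delta(y_i,a_i)\le u_i\text{ for all }i\}$ therefore confines each
$g(y_i,a_i)$ to a known interval of length $u_i$.  Summing over the actions
proves~\eqref{eq:margin}, and (i) follows.

For $j=\lfloor2L/r\rfloor+1$, a given ball contains $j$ states of $G_r$ with
probability at most $(2Ad^{-4r})^j\le d^{-2rj}\le n^{-2.7}$.  A union bound and
Lemma~\ref{lem:geometry}(i) prove~(ii).  The expected number of states on
directed cycles of length at most $r$ is at most $2d^r$.  Hence (iii) fails
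with probability at most $\sum_{r\ge\ln L}2Ad^{-4r}=o(1)$.
\end{proof}

\section{Local error propagation}\label{sec:propagation}

For $\gamma$ near one, $e_k$ can contain a very large constant that has no
effect on decisions.  We remove it by truncating the series
$e_k=\sum_t(\gamma P_{\pi_k})^tf_k$.  For a depth $1\le r\le L$ and $k\ge1$, put
\[
s_k:=\sum_{t<r}(\gamma P_{\pi_k})^tf_k,\qquad
\delta_k:=\|\M^rf_k\|,\qquad m_k:=\min_x(e_k-s_k)(x).
\]
The remainder $e_k-s_k$ is $(I-\gamma P_{\pi_k})^{-1}$ applied to a vector with
entries in $[0,\delta_k]$.  Lemma~\ref{lem:mixing} thus gives
\begin{equation}
f_k\le s_k\le e_k-m_k\le s_k+L^2\delta_k,\qquad
0\le(1-\gamma)m_k\le\delta_k,\qquad \|\M^rs_k\|\le r\delta_k .
\label{eq:truncation}
\end{equation}

\begin{lemma}[Truncated improvement inequality]\label{lem:improve}
For $k\ge1$,
\begin{equation}
s_{k+1}\le\M s_k+2L^2\delta_k .
\label{eq:improve}
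\end{equation}
\end{lemma}

\begin{proof}
Put $u:=e_k-m_k\ge0$ and $P:=P_{\pi_{k+1}}$.  In~\eqref{eq:basic}, compare
$\pi_{k+1}$ first with an optimal action and then with $\pi_k$.  This gives
\[
f_{k+1}+\gamma Pu\le\M u,\qquad
f_{k+1}+\gamma Pu\le u+(1-\gamma)m_k\le u+\delta_k .
\]
The second inequality telescopes to
$\sum_{t<r-1}(\gamma P)^tf_{k+1}\le u+r\delta_k$.  Therefore
$s_{k+1}\le f_{k+1}+\gamma Pu+r\delta_k\le\M u+r\delta_k$.
Now use $u\le s_k+L^2\delta_k$.
\end{proof}

The additive term in~\eqref{eq:improve} does not compound, because a small
uniform perturbation changes decisions only at nearly tied states.  Set
\[
r_*:=\Bigl\lceil\frac{8\ln L}{\ln(1/\rho)}\Bigr\rceil,\qquad
\delta_*:=L^{-5}d^{-5r_*},\qquad\text{so that}\quad\rho^{r_*}\le L^{-8}.
\]

\begin{lemma}[Stability and witness walks]\label{lem:window}
Let $r_*\le r\le L$ and $k\ge1$, and suppose $\delta_k\le\delta\le\delta_*$.
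For $1\le j\le L$:
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em,nosep]
\item $\delta_{k+j}\le4L\delta$;
\item if $s_{k+j}(x)>L^5\delta$, there are a walk $x=x_0,x_1,\ldots,x_{r-1}$
and positions $0\le t_j<\cdots<t_1<r$ such that $f_{k+i}(x_{t_i})>0$ for
$1\le i\le j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z:=8L^3\delta$, and suppose (i) holds at all earlier indices.
By~\eqref{eq:improve}, $f_{k+j}\le\M^js_k+Lz$.  Separating the states where
$f_{k+j}>2Lz$ gives
\[
f_{k+j}\le2\M^js_k+2Lz\,\one_{G(2Lz)} .
\]
Since $2Lz\le L^5\delta_*$, we have $G(2Lz)\subseteq G_{r_*}$.
Lemma~\ref{lem:margin}(ii) and~\eqref{eq:truncation} now give
$\delta_{k+j}\le2r\delta+2Lz\cdot4L^{-7}\le4L\delta$.  This proves~(i).

For~(ii), put $W:=\sum_{i=0}^js_{k+i}$.  By~(i),
$\|\M^rW\|+jz\le L^5\delta$.  Thus the inequality
\begin{equation}
s_{k+i}(x_t)>\M^{r-t}W(x_t)+iz
\label{eq:invariant}
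\end{equation}
holds at $(t,i)=(0,j)$.  Suppose it holds with $t<r$ and $i\ge1$.  If
$f_{k+i}(x_t)=0$, then $s_{k+i}(x_t)\le\M s_{k+i}(x_t)$.  By monotonicity of
$\M$, some successor $x_{t+1}$ satisfies~\eqref{eq:invariant} at $(t+1,i)$.
If $f_{k+i}(x_t)>0$, record $t_i:=t$.  Since $s_{k+i}\le\M s_{k+i-1}+z$, some
successor satisfies~\eqref{eq:invariant} at $(t+1,i-1)$.  The inequality is
impossible at $t=r$, because $s_{k+i}\le W$.  Hence $i$ reaches zero first.
Extend the walk arbitrarily.
\end{proof}

We call the positions $t_i$ the \emph{hits} of the witness walk.  For
$1\le k\le L$, define the nonincreasing envelope
\[
D_k:=\max_{k\le i\le L}\|f_i\| .
\]

\begin{corollary}[Contraction over one window]\label{cor:contract}
Let $r_*\le r\le\ell$ and $D_k\le d^{-5r}$.  If $k+j\le L$, then
$D_{k+j}\le L^7\rho^rD_k$ in each of the following cases:
\textnormal{(a)} $j>r$; \textnormal{(b)} $r\ge\ln L$ and $j>2L/r$.
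\end{corollary}

\begin{proof}
Since $f_k\le D_k\one_{G_r}$, Lemma~\ref{lem:window} applies with
$\delta=4L\rho^rD_k\le\delta_*$.  If the conclusion fails, there is a witness
walk with at least $j$ hits, all at states of $G_r$.  It has only $r$
positions, which excludes~(a).  If $r\ge\ln L$, the hits are at distinct
states by Lemma~\ref{lem:margin}(iii).  Lemma~\ref{lem:margin}(ii) then
excludes~(b).
\end{proof}

\section{The first iterations}\label{sec:entry}

We next show that the run reaches the hypothesis of
Corollary~\ref{cor:contract}.  In regime $\RU$ we compare it with modified
policy iteration \cite{putermanshin}, which depends only on a neighborhood of
each state.  Put $N:=\lceil\sqrt L\rceil$ and $k_1:=\lfloor(\ln L)/20\rfloor$.
Let $v_0:=0$ if $V_0=0$, and otherwise let $\tilde\pi_0:=\pi_0$ and
$v_0:=(T^{\pi_0})^N0$.  Define
\[
\tilde\pi_{k+1}\text{ greedy for }v_k,\qquad
v_{k+1}:=(T^{\tilde\pi_{k+1}})^Nv_k,\qquad
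\beta_k:=Tv_k-v_k,\qquad
\xi_k:=T^{\tilde\pi_k}v_k-v_k,
\]
with $\xi_0:=0$ for the zero start.  Since $T^{\tilde\pi_{k+1}}v_k=Tv_k$,
\begin{equation}
v_{k+1}-v_k=\sum_{t<N}(\gamma P_{\tilde\pi_{k+1}})^t\beta_k,\qquad
\xi_{k+1}=(\gamma P_{\tilde\pi_{k+1}})^N\beta_k .
\label{eq:mpi}
\end{equation}

\subsection{Superlinear decay on the tree}

Let $\mathbb T$ be the infinite MDP in which each slot leads to a new state,
with independent uniform rewards.  A \emph{local function} applies one rule at
every state to the rewards seen along walks of bounded length from that state.
The functions just defined are local, with radius $O(Nk_1)=o(\ell)$ for
$k\le k_1$.  We write $\ET$, $\sd$, and $\|\cdot\|_q$ for the mean, standard
deviation, and $L^q$ norm at the root of $\mathbb T$.  For a bounded local
function $Y$, put
\[
Y^\circ:=Y-\ET Y,\qquad \Gamma Y:=\max_a|P_aY^\circ|,\qquad
\lambda:=\sqrt{A/b}.
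\]
The values of $Y$ at the children of the root are independent copies of its
root value, and they are independent of the root rewards.  Consequently,
\begin{equation}
\|\Gamma Y\|_2\le\lambda\sd(Y).
\label{eq:averaging}
\end{equation}

\begin{lemma}[Residual decay on the tree\reg{\RU}]\label{lem:tree}
We have $\sd(\xi_k)=O(0.32^N)$ uniformly in $k$, and
$\sd(\beta_{k_1})\le L^{-100}$.
\end{lemma}

\begin{proof}
\emph{Step 1 (contraction of every moment).}  Expand $\ET(P_aY^\circ)^q$ for
even $q\ge4$.  Terms in which some child appears exactly once vanish.  The
terms involving only one child contribute $b^{1-q}\|Y^\circ\|_q^q$.  The rest
contribute at most $\|Y^\circ\|_{q-2}^q$ in total.  Summing over actions and
using $(Ab^{1-q})^{1/q}\le\lambda$ gives
\[
\|\Gamma Y\|_q\le\lambda\|Y^\circ\|_q+A\|Y^\circ\|_{q-2}.
\]
Fix $p\ge1$.  Since $\lambda\le10^{-1/2}<0.32$, we can choose $\eps\in(0,1)$
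with $(1+\eps)(\lambda+A\eps)\le0.32$.  Define
\[
\|Y\|_{(p)}:=\max_{1\le i\le p}\eps^{i-1}\|Y\|_{2i},\qquad
[Y]:=\|Y^\circ\|_{(p)} .
\]
Then $\|\Gamma Y\|_{(p)}\le(\lambda+A\eps)[Y]$, and
$[Y]\le(1+\eps)\|Y-c\|_{(p)}$ for every constant $c$.  Therefore
\begin{equation}
|Y'-c|\le\Gamma Y\quad\Longrightarrow\quad[Y']\le0.32\,[Y].
\label{eq:seminorm}
\end{equation}
This applies to $Y'=\gamma P_\pi Y$ for every local policy $\pi$, however it
depends on $Y$.  By~\eqref{eq:mpi},
\begin{equation}
[v_{k+1}-v_k]\le[\beta_k]/0.68,\qquad[\xi_{k+1}]\le0.32^N[\beta_k].
\label{eq:increments}
\end{equation}
In the same way $[v_0]=O(1)$ and $[\xi_0]=O(0.32^N)$.  Since
$|Tv_0-\gamma\ET v_0|\le1+\Gamma v_0$, also $[\beta_0]=O(1)$.

Write $\beta_{k+1}=\alpha_{k+1}+\xi_{k+1}$, where
$\alpha_{k+1}:=Tv_{k+1}-T^{\tilde\pi_{k+1}}v_{k+1}$.  As $\tilde\pi_{k+1}$ is
greedy for $v_k$,
\[
0\le\alpha_{k+1}\le Z_k:=2\Gamma(v_{k+1}-v_k).
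\]
Hence $[\beta_{k+1}]\le(0.64/0.68+0.32^N)[\beta_k]\le0.95[\beta_k]$.  The norms
$\|\cdot\|_{(p)}$ and $\|\cdot\|_{2p}$ are equivalent, so
\begin{equation}
\|\beta_k^\circ\|_{2p}\le C_p0.95^k,\qquad
\|\xi_k^\circ\|_{2p}\le C_p0.32^N,\qquad
\|Z_k\|_{2p}\le C_p\|\beta_k^\circ\|_{2p}.
\label{eq:moments}
\end{equation}

\emph{Step 2 (gain from the action gap).}  If $\alpha_{k+1}>0$ at the root, two
entries of $Q_{v_k}$ there differ by at most $Z_k$.  This is the action-gap
argument of \cite{farahmand}, applied to the gap of the current iterate as in
\cite[Section~4]{kolomeytsev}.  Both $Z_k$ and the numbers $P_av_k$ are
independent of the root rewards.  Given all other rewards, the event thus has
probability at most $A^2Z_k$.  It follows that
$\ET\alpha_{k+1}^{2p}\le A^2\ET Z_k^{2p+1}$, and \eqref{eq:moments} gives
\[
\|\beta_{k+1}^\circ\|_{2p}
\le C_p'\bigl(\|\beta_k^\circ\|_{2p+2}^{1+1/(2p)}+0.32^N\bigr).
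\]
Use this for $p=1,\ldots,j$, and then use~\eqref{eq:moments} at index $k_1-j$.
We obtain
\[
\sd(\beta_{k_1})\le C_j''\bigl(0.95^{M_jk_1}+0.32^N\bigr),\qquad
M_j:=\prod_{p=1}^j\Bigl(1+\frac1{2p}\Bigr).
\]
Since $M_j\to\infty$, a sufficiently large fixed $j$ proves the claim.
\end{proof}

\subsection{Coupling with exact policy iteration}

\begin{proposition}[Entry into the small-error range]\label{prop:entry}
Whp, $D_k\le d^{-5r_*}$ for some $k\le L^{1/4}$.
\end{proposition}

\begin{proof}
In regime $\RF$, the standard bound $\|e_{k+1}\|\le\gamma\|e_k\|$ for $k\ge1$
\cite[Lemma~2]{scherrer} gives the claim with $k=O(\ln L)$.  Consider regime
$\RU$, where $d\le b^2$.  A set defined by a local event of radius at most
$\ell/2$ is $p$-thin if the event has probability at most $p$ on $\mathbb T$.
For $k\le k_1$ we have $0\le v_k\le(k+1)N$, so $|T^\pi v_k-v_k|\le L/2$ for
every $\pi$, both on $[n]$ and on $\mathbb T$.

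\emph{Step 1 (exceptional sets).}  For $0\le k\le k_1$, put
\[
r_k:=8^{2k_1-k}\in[L^{1/10}/8,\,L^{0.21}],\qquad
\theta_k:=L^6b^{-r_k},\qquad E_k:=\{|\xi_k^\circ|>2^{-N}\}.
\]
Let $B_0:=E_0$.  Let $B_{k+1}$ consist of $E_{k+1}$, the states $x$ for which
$\Ball(x,r_k)$ meets $B_k$, and the states at which two entries of $Q_{v_k}$
differ by at most $2\theta_k$.  These are local events of radius $o(\ell)$.
By Lemma~\ref{lem:tree} and Chebyshev's inequality, $E_k$ has probability
$e^{-\Omega(N)}$ on $\mathbb T$.  The probability $p_k$ of $B_k$ on $\mathbb T$
therefore satisfies
\[
p_{k+1}\le e^{-\Omega(N)}+2d^{r_k}p_k+2A^2L^6d^{-r_k/2}.
\]
Since $2r_{k+1}=r_k/4$, induction gives $p_k\le d^{-2r_k}$.  By
Lemma~\ref{lem:geometry}(ii), whp $\|\M^{r_k}\one_{B_k}\|\le2L^2\rho^{r_k}$
for all $k\le k_1$.

\emph{Step 2 (agreement).}  We show by induction that $\pi_k=\tilde\pi_k$
outside $B_k$ and that, for some constant $c_k$,
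\begin{equation}
|V_k-v_k-c_k|\le L\sum_{t<r_k}\M^t\one_{B_k}+\theta_k .
\label{eq:coupling}
\end{equation}
At $k=0$, either the policies agree by definition, or $V_0=v_0$ and
\eqref{eq:coupling} is trivial.  If the policies agree outside $B_k$, then
$|T^{\pi_k}v_k-v_k-\ET\xi_k|\le2^{-N}+L\one_{B_k}$.
Lemma~\ref{lem:resolvent} at depth $r_k$ gives~\eqref{eq:coupling}.
Next, if $x\notin B_{k+1}$, the sum in~\eqref{eq:coupling} vanishes at every
successor of $x$.  Hence $Q_{V_k}(x,\cdot)$ is within $\theta_k$ of
$Q_{v_k}(x,\cdot)+\gamma c_k$.  The entries of the latter are more than
$2\theta_k$ apart, so $\pi_{k+1}(x)=\tilde\pi_{k+1}(x)$.

\emph{Step 3 (distance to the optimum).}  Put $k:=k_1$, $r:=r_k$,
$r':=r^2+r$, and $w:=|\beta_k^\circ|\le L$.  By~\eqref{eq:averaging},
\[
\sd(\M^{t+1}w)\le\lambda\sd(\M^tw),\qquad
\ET\M^{t+1}w\le\ET\M^tw+\lambda\sd(\M^tw).
\]
As $\|w\|_2\le L^{-100}$, the function $\M^tw$ has mean at most $2L^{-100}$
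and standard deviation at most $\lambda^tL^{-100}$.  Thus the local event
$\{\M^{r^2}w>3L^{-100}\}$ has probability at most $\lambda^{2r^2}\le d^{-2r}$
on $\mathbb T$.  Lemma~\ref{lem:geometry}(ii) gives, whp,
\[
\|\M^{r'}w\|\le3L^{-100}+2L^3\rho^r\le4L^{-100}.
\]
Apply Lemma~\ref{lem:resolvent} with $F=T$, $v=v_k$, and depth $r'$.
Add~\eqref{eq:coupling} and apply $\M^{r'}$.  For some constant $c$, this gives
$\|\M^{r'}|e_k-c|\,\|\le L^{-97}$.  By~\eqref{eq:basic},
$f_{k+1}\le2\M|e_k-c|$.  Since $d\le\rho^{-2}$,
\[
\|\M^{r'}f_{k+1}\|\le2L^{-97}\le d^{-5}L^{-85}\le\delta_* .
\]
Finally, apply Lemma~\ref{lem:window} at depth $r'$.  A witness walk cannot
have more than $r'$ hits, so $D_{k+r'+2}\le L^5\delta_*=d^{-5r_*}$.  Here
$k+r'+2=O(L^{0.21})$.
\end{proof}

\section{The iteration count}\label{sec:count}

\subsection{Largest and typical errors}

\begin{lemma}[Decay of the largest error]\label{lem:rate}
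Whp, $D_k\le\rho^{\,k-L^{1/3}}$ for $L^{1/3}\le k\le2\kappa$.
\end{lemma}

\begin{proof}
Start from Proposition~\ref{prop:entry}.  By Corollary~\ref{cor:contract}(a),
every $r_*+1=O(\ln L)$ iterations divide $D_k$ by at least $L$.  Hence
$D_k\le d^{-5r}$ with $r:=\lceil L^{1/4}\rceil$ after $O(L^{1/4})$ iterations.
From then on, every $r+1$ iterations multiply $D_k$ by at most $L^7\rho^r$.
There are $O(L^{1/4})$ such windows before time $2\kappa$.  Therefore
$D_k\le\rho^k\exp(O(L^{1/4}\ln L))$ in the stated range.
\end{proof}

At most states the error falls much faster.  From now on, put
\[
h:=\lceil L^{0.47}\rceil,\qquad R:=\lceil L^{0.55}\rceil,\qquad
\eta:=\rho^{R/2},
\]
and let $s_k,\delta_k,m_k$ refer to depth $R$.  Note that $h=o(\kappa)$ and
$\kappa=o(R)$.

\begin{proposition}[Isolation of the remaining errors]\label{prop:isolation}
There is a random set $\Lambda$ with
$\Prob(x\in\Lambda\mid\text{graph})\le d^{-3R}$ for every $x$ such that, whp,
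for $h\le k\le L$,
\[
\delta_k\le L^4\rho^R,\qquad s_k\le\eta/2\ \text{ outside }\Lambda .
\]
\end{proposition}

\begin{proof}
Put $r:=\lceil L^{0.4}\rceil$ and $q:=\lceil L^{0.16}\rceil$.  Let $\Lambda$ be
the set of states from which some walk with $R$ positions visits $q$ distinct
states of $G_r$.  By~\eqref{eq:margin}, a given state lies in $\Lambda$ with
conditional probability at most $(2d)^R(Ad^{-5r})^q\le d^{-3R}$.  For states
with disjoint balls, the same union bound gives the product of these
estimates.  Thus $\Lambda$ is $d^{-3R}$-thin, and whp
$\|\M^R\one_\Lambda\|\le2L^2\rho^R$.

Let $h_0:=\lceil L^{0.45}\rceil$.  By Lemma~\ref{lem:rate},
$D_{h_0}\le d^{-5r}\le\delta_*$.  So, between times $h_0$ and $L$, the function
$f_k$ is at most one and vanishes outside $G_r$.  By
Lemma~\ref{lem:margin}(iii), a walk with $R$ positions visits each state of
$G_r$ at most $\lceil R/r\rceil$ times.  A witness walk with at least
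$j:=q\lceil R/r\rceil=O(L^{0.31})$ hits from this time range therefore starts
in $\Lambda$.

Suppose $h_0\le k\le L-j$ and $\delta_k\le\delta\le\delta_*$.
Lemma~\ref{lem:window}(ii) gives
$f_{k+j}\le L^5\delta\,\one_{G_r}+\one_\Lambda$, whence
\[
\delta_{k+j}\le4L^6\rho^r\delta+2L^2\rho^R\le\rho^{r/2}\delta+2L^2\rho^R .
\]
The right side is again at most $\delta_*$.  Repeating this
$\lceil2R/r\rceil$ times, we reach a time $k'=O(L^{0.46})$ with
$\delta_{k'}\le5L^2\rho^R$.  Since $k'+j\le h$, both claims follow from
Lemma~\ref{lem:window} applied at $k'$.
\end{proof}

\subsection{Upper bound}

\begin{proposition}[Termination]\label{prop:upper}
For each $\zeta\in(0,1/2)$, whp $K\le(1+\zeta)\kappa+O(L^{0.47})$.
\end{proposition}

\begin{proof}
\emph{Step 1 (long chains do not occur).}  A given ball of radius $R$ fails to
be a tree with probability at most $4d^{2R}/n$.  The expected number of states
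of $\Lambda$ with such a ball is at most $4d^{-R}$, so whp there are none.

Put $u:=\lceil(1+\zeta)\kappa\rceil$, and suppose $f_k(x)>\eta$ for some
$h+u\le k\le L$.  Then $x\in\Lambda$, so $\Ball(x,R)$ is a tree.  Apply
Lemma~\ref{lem:window} at time $h$ with $\delta=L^4\rho^R$.  The resulting
witness walk has distinct states.  By Lemma~\ref{lem:rate},
$D_{h+i}\le\rho^i$, and so $x_{t_i}\in G(\rho^i)$ for $1\le i\le u$.  There
are at most $n(2d)^R$ choices of a walk and its hit positions.
By~\eqref{eq:margin}, the probability that any of them has this property is
at most
\[
n(2d)^RA^u\rho^{u^2/2}\le n^{1-(1+\zeta)^2+o(1)}=o(1).
\]
Hence whp $D_{h+u}\le\eta$.

\emph{Step 2 (the last iterations).}  Suppose $D_k\le e^{-y}$ with
$\ln(1/\eta)\le y\le2L$.  Apply Corollary~\ref{cor:contract}(b) with
$r=\min\{\ell,\lfloor y/(5\ln d)\rfloor\}=\Theta(y)$.  After $O(L/y)$
iterations, $y$ can be replaced by $(1+c)y$ for a constant $c>0$.  Summing the
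geometric series, $D_k\le n^{-2}$ after $O(L/R)=O(L^{0.45})$ further
iterations.  Lemma~\ref{lem:margin}(i) then gives $f_k=0$, and so $V_k=\Vs$.
\end{proof}

\subsection{Lower bound}

\begin{proposition}[A surviving error]\label{prop:lower}
For each $\zeta\in(0,1/2)$, whp $K>k:=\lfloor(1-\zeta)\kappa\rfloor$.
\end{proposition}

\begin{proof}
\emph{Step 1 (pendant paths).}  Fix disjoint sets $W_0,\ldots,W_k$ of
$w:=\lfloor n/(2k+2)\rfloor$ states each.  Let $O$ be the remaining states, so
$|O|\ge n/2$.  Call $(x_0,\ldots,x_k)\in W_0\times\cdots\times W_k$ a
\emph{pendant path} if:
\begin{itemize}[nosep]
\item $\sigma(x_i,2,1)=x_{i-1}$ for $1\le i\le k$;
\item all other slots of these states, the \emph{side slots}, point into $O$;
\item no slot of any other state points to one of the $x_i$.
\end{itemize}
The expected number of pendant paths is at least
\[
w^{k+1}n^{-k}2^{-d(k+1)}\bigl(1-(k+1)/n\bigr)^{dn}=ne^{-O(k\ln k)}=n^{1-o(1)}.
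\]
Distinct pendant paths are disjoint, so changing one slot changes their number
by at most three.  By the bounded-differences inequality, whp there are
$n^{1-o(1)}$ of them.

For each slot, reveal its target if the target lies outside $O$.  This
determines the pendant paths.  The other states form the \emph{core}, which
contains $O$ and has no outgoing edge.  Reveal all slots and rewards of the
core.  This determines $\Vs$ and every $V_i$ on the core.  Given the revealed
information $\mathcal F$, the side slots are independent and uniform on $O$,
and the rewards on the paths are independent and uniform.  The runs on
different paths are conditionally independent.

\emph{Step 2 (side successors).}  Let $\mathcal E\in\mathcal F$ be the event
that $\Vs,V_0,\ldots,V_k$ have span at most $L^2$ on $O$, and that there are a
set $O'\subseteq O$ with $|O'|\ge|O|/2$ and numbers $m_i$ such that
\begin{equation}
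0\le(1-\gamma)m_i\le\eta,\qquad m_i\le e_i\le m_i+\eta\ \text{ on }O'
\qquad(h\le i\le k).
\label{eq:quiet}
\end{equation}
It holds whp: use Lemma~\ref{lem:mixing}, Proposition~\ref{prop:isolation},
and~\eqref{eq:truncation}, with $O'=O\setminus\Lambda$ and Markov's inequality
for $|\Lambda|$.  Fix an outcome of $\mathcal F$ in $\mathcal E$, a choice of
$O'$ and $(m_i)$ for that outcome, and one pendant path.

Put $\eps:=1/L$.  By pigeonholing, there are a number
$v\in[0,(1-\gamma)^{-1}]$ and sets $O_0,\ldots,O_k\subseteq O'$ of size at
least $L^{-7}|O|$ such that $|\Vs-v|\le\eps$ on every $O_i$, and $V_{i-1}$ has
span at most $\eps$ on $O_i$ for $i\ge1$.  With probability at least
$L^{-7d(k+1)}=n^{-o(1)}$, all side slots of each $x_i$ point into $O_i$.  Fix
such targets.  With probability $n^{-o(1)}$ we also have, for all $i$,
\[
g(x_i,1)\in[\tfrac12,\tfrac12+\eps],\qquad g(x_i,a)\le\tfrac14\quad(a\ge3).
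\]
Fix such rewards.  At $x_i$, every action $a\ge3$ is now worse than action~$1$
under $Q_{\Vs}$, and also under $Q_{V_{i-1}}$ when $i\ge1$.

\emph{Step 3 (one wrong decision).}  Reveal the remaining rewards $g(x_i,2)$ in
the order $i=0,\ldots,k$.  No value at a successor of $x_i$ depends on
$g(x_i,2)$ or on later rewards.  Put
\[
t_i:=Q_{\Vs}(x_i,2)-Q_{\Vs}(x_i,1),\qquad
X_i:=\gamma(P_2-P_1)e_{i-1}(x_i)\quad(i\ge1).
\]
If $|t_{i-1}|\le\eps$, then $|\Vs(x_{i-1})-v|\le\frac12+3\eps$, because
$(1-\gamma)v\in[0,1]$.  It follows that
$|\gamma(P_2-P_1)\Vs(x_i)|\le\rho/2+5\eps$.  This last bound also holds at
$i=0$.  Thus $t_i$ is conditionally uniform on an interval of length one that
contains $[-\eps,\eps]$.

The algorithm compares actions $2$ and $1$ at $x_i$ at time $i$ through the sign
of $t_i-X_i$.  Suppose $t_i=s\operatorname{sgn}X_i$ with $0<s<|X_i|$.  Then
$\pi_i(x_i)$ is the worse of these two actions, and which one it is depends
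only on $\operatorname{sgn}X_i$.  Therefore
\begin{equation}
f_i(x_i)=s,\qquad e_i(x_i)=s+c,\qquad X_{i+1}=\rho s+c'\quad(i<k),
\label{eq:affine}
\end{equation}
where $c,c'$ do not depend on $s$.  The last two identities also hold for
$i=0$ and $t_0=s>0$, since $V_0(x_0)$ does not depend on $g(x_0,2)$.

\emph{Step 4 (propagation).}  Define
\[
a_0:=\eps,\qquad
a_{i+1}:=\begin{cases}\rho a_i/4,&i<h,\\(1-2\eps)\rho a_i,&i\ge h.\end{cases}
\]
Then $a_i\le\eps$ and $a_i\ge\rho^ie^{-O(h)}$ for $i\le k$.  We maintain
$|X_i|\ge a_i$ for $i\ge1$.

For $i<h$, \eqref{eq:affine} shows that $|X_{i+1}|\ge a_{i+1}$ for a set of
$s\in(0,a_i)$ of measure at least $a_i/2$, whatever the value of $c'$.

For $i\ge h$, require $s\in((1-\eps)a_i,a_i)$.  Induction along the path, using
\eqref{eq:basic} and~\eqref{eq:quiet}, gives
$e_i(x_l)\ge f_i(x_l)+m_i-(l+1)\eta$ for each $l$.  Hence, for $i<k$,
\[
X_{i+1}\ge\rho\bigl(s-(k+1+b)\eta\bigr)\ge a_{i+1},
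\]
because $\kappa=o(R)$ implies $(k+1+b)\eta\le\eps a_k$.

Step $i$ succeeds with conditional probability at least $\eps a_i$.  So, given
$\mathcal F$, the path has $f_k(x_k)>0$ with probability at least
\[
n^{-o(1)}\prod_{i=0}^k\eps a_i\ge n^{-o(1)}\rho^{k^2/2}e^{-O(hk)}
\ge n^{-(1-\zeta)^2-o(1)}.
\]
Among $n^{1-o(1)}$ conditionally independent paths, whp one succeeds.  Then
$V_k\ne\Vs$.
\end{proof}

\section{Average reward and scope}\label{sec:discussion}

\subsection{The undiscounted algorithm}

For $b\ge10A$, Appendix~\ref{app:proofs} shows that whp every policy has one
recurrent class.  Its bias $h^\pi$ is then unique up to a constant.
Average-reward policy iteration is~\eqref{eq:howard} with $\gamma=1$ and
$h^\pi$ in place of $V^\pi$ \cite[Section~8.6]{puterman}.  Let
$K_{\mathrm{av}}$ be the first $k\ge1$ with $\pi_{k+1}=\pi_k$.

\begin{corollary}[Average-reward iteration count\reg{\RU}]\label{cor:average}
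In probability, $K_{\mathrm{av}}/\sqrt{\ln n}\to\sqrt{2/\ln b}$.
\end{corollary}

\begin{proof}
Fix a graph on which every policy has one recurrent class.  As
$\gamma\uparrow1$, $V^\pi-V^\pi(1)$ converges to $h^\pi-h^\pi(1)$ for each
$\pi$ \cite[Section~8.2]{puterman}.  Almost surely there are no ties among the
scores $g(x,a)+P_ah^\pi(x)$, since one of any two actions is unused by $\pi$
and has an independent reward.  There are finitely many policies, so
$K=K_{\mathrm{av}}$ for all $\gamma$ close enough to one.  Fatou's lemma and
the uniformity in Theorem~\ref{thm:main} give the claim.
\end{proof}

\subsection{Scope of the result}

Theorem~\ref{thm:main} also holds when the $b$ successors of each action are
drawn without replacement.  That model is ours conditioned on an event whose
probability tends to $\exp(-A\binom b2)>0$.  We do not treat unequal
transition weights, or $\gamma\to1$ with $b<10A$.  The condition $b\ge10A$
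enters only in Section~\ref{sec:entry} and Appendix~\ref{app:proofs}.  The
theorem is asymptotic, and the proof gives no useful threshold for $n$.

\subsection{Related work}\label{subsec:related}

\paragraph{Worst-case complexity.}
For fixed $\gamma$, policy iteration is strongly polynomial \cite{ye,hmz}.
Scherrer's bound is $O(nA(1-\gamma)^{-1}\ln\frac1{1-\gamma})$ iterations
\cite{scherrer}.  The contraction rate $\gamma$ is attained for a number of
iterations linear in $n$ \cite{johnson}.  Without a fixed discount,
exponential lower bounds are known \cite{fearnley,hollanders}, now also for
deterministic MDPs \cite{zhongye}.  On random instances,
Lemma~\ref{lem:rate} replaces the rate $\gamma$ by $\gamma/b$.

\paragraph{Smoothed analysis.}
The closest earlier results randomize numerical data on an adversarial graph.
Christ and Yannakakis prove a superpolynomial smoothed lower bound for
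Howard's rule under total and average reward \cite{christ}.  Loff and Skomra
\cite{loff24,loff26} and Asadi, Chatterjee, and Luo \cite{asadi} give smoothed
polynomial algorithms for deterministic games.  We analyze Howard's rule
unchanged, with stochastic transitions, and use the randomness of the graph as
well as that of the rewards.

\paragraph{Superlinear convergence and action gaps.}
Policy iteration is a form of Newton's method, and it converges superlinearly
under regularity assumptions \cite{putermanbrumelle,santosrust}.  Those
results do not count the iterations on a large finite random instance.
Farahmand uses the distribution of action gaps to obtain superlinear bounds
for greedy policies \cite{farahmand}.  Kolomeytsev proves sharp one-step
bounds of this type for the gaps of a frozen iterate \cite{kolomeytsev}.
Lemma~\ref{lem:tree} uses this one-step argument, with the margin supplied by
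the independence of the root rewards.

\paragraph{Sparse random graphs.}
Passing to a limiting tree is the objective method \cite{aldoussteele}, and
the one-collision property in Lemma~\ref{lem:geometry} is standard.  The
mixing proof tracks the mass of small sets, in the manner of Lov\'asz and
Simonovits \cite{lovasz}.  It adds weights to handle unbounded in-degrees.

\section{Conclusion}

On sparse random MDPs, Howard's policy iteration takes
$(1+o(1))\sqrt{2\ln n/\ln(b/\gamma)}$ iterations.  For $b\ge10A$, this holds
however quickly the discount approaches one, and also for average reward.
After $o(\sqrt{\ln n})$ iterations, the error is essentially constant on all
but a vanishing fraction of the states.  The rest of the run is spent on rare
paths of nearly tied decisions, and the longest of them determines the count.

\appendix
\section{Deferred proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
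For suitable products $\Pi,\Pi'$ of $t$ policy kernels,
\begin{equation}
\gamma^t\Pi'(v-v')\le F^tv-F^tv'\le\gamma^t\Pi(v-v').
\label{eq:sandwich}
\end{equation}
Thus each step contracts the span by $\gamma$, which settles regime $\RF$.
Assume now that $b\ge10A$, so $b\ge20$ and $40\le d\le b^2/10$.

\emph{Step 1 (expansion).}  Let $S_m(B)$ be the set of states at which some
action has at least $m$ slots pointing into $B$.  We claim that, for a constant
$q_0>0$, whp
\begin{equation}
|S_m(B)|\le\frac{|B|}{m-2}\quad(3\le m\le b,\ |B|\le q_0n),\qquad
|S_b(B)|\le\frac{|B|}2\quad(|B|\le n/2).
\label{eq:expansion}
\end{equation}
Let $|B|=s=qn$.  States belong to $S_m(B)$ independently, each with probability
at most $A2^bq^m$.  With $j:=\lfloor s/(m-2)\rfloor+1$, the first claim fails at
size $s$ with probability at most
\[
\binom ns\binom nj(A2^bq^m)^j
\le\bigl((e/q)^{m-2}(eb/q)A2^bq^m\bigr)^j\le(Cq)^j,
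\]
where $C=C(A,b)$.  For $q_0:=1/(2C)$, the sum over $s\le q_0n$ is at most
$\sum_s(Cs/n)2^{1-s/b}=o(1)$.  For the second claim, take
$j:=\lfloor s/2\rfloor+1$.  The corresponding bound is
$(2e^3Aq^{b-3})^j\le q^s$, and $\sum_{1\le s\le n/2}(s/n)^s=o(1)$.

\emph{Step 2 (weights).}  Call a directed cycle short if its length is at most
$\ln L$.  Give an edge weight $\chi:=1/2$ if it lies on a short cycle.  Give
every other edge into $y$ the weight $\chi:=\frac12\exp(\deg(y)/(4d))$, where
$\deg$ is the in-degree.  Let $\omega(y)\ge1$ be the largest product of weights
along a simple path ending at $y$, the empty path included.

Condition on the presence of a given simple path or cycle with $t$ edges.  The
in-degrees of the $t$ heads have a sum stochastically dominated by
$t+\mathrm{Bin}(nd,t/n)$.  Hence $\prod\chi^{4d}$ has conditional mean at most
$(2^{-4d}e^{1+(e-1)d})^t\le(2d)^{-t}$.  The expected number of such cycles, and
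that of such paths ending at a given state, are each at most $d^t$.  It follows
that $\E\,\omega(y)^{4d}\le2$, and that whp no cycle longer than $\ln L$ has
weight product above one.  Short cycles have product below one.  Removing
cycles from a walk therefore cannot decrease its product.  Using Markov's
inequality for the second assertion, we obtain whp
\[
\omega(y)\ge\chi\,\omega(x)\ge\omega(x)/2\ \text{ for every edge }x\to y,\qquad
\sum_y\omega(y)^2\le n\ln L .
\]

Write $\omega(B):=\sum_{y\in B}\omega(y)$.  By Lemma~\ref{lem:geometry}, at most
one edge into $y$ lies on a short cycle.  The sum of $1/\chi$ over the edges
into $y$ is thus at most $2+8d/e\le b^2$.  This gives
$\omega(S_2(B))\le\omega(S_1(B))\le b^2\omega(B)$.  Also,
\[
S_m(B)\cap\{\omega>u\}\subseteq S_m\bigl(B\cap\{\omega>u/2\}\bigr).
\]
Integrating~\eqref{eq:expansion} over $u>0$, we conclude that for $|B|\le q_0n$,
\[
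\omega(S_m(B))\le c_m\,\omega(B),\qquad c_1=c_2:=b^2,\qquad
c_m:=\frac2{m-2}\quad(3\le m\le b).
\]

\emph{Step 3 (spreading).}  For $b\ge20$ we have
$\prod_mc_m=b^42^{b-2}/(b-2)!<1$.  Hence there is $\nu>0$ with
$\vartheta:=b^{-1}\sum_mc_m^\nu<1$.  Every policy satisfies
$P_\pi\one_B\le b^{-1}\sum_{m=1}^b\one_{S_m(B)}$.  Suppose a distribution $\mu$
obeys $\mu(B)\le c\,\omega(B)^\nu$ for all $B$.  Then $\mu P_\pi$ obeys the same
bound with constant $\max\{\vartheta c,(q_0n)^{-\nu}\}$, where the second entry
covers the sets with $|B|>q_0n$.  A point mass has $c=1$.  After $O(L)$ steps
of arbitrary policies from any start, Cauchy--Schwarz therefore gives
\[
\mu(B)\le\bigl(q_0^{-1}\sqrt{|B|\ln L/n}\,\bigr)^\nu .
\]
Choose $j$ with $2^j=\Theta(\ln L)$ so that this is at most $1/2$ whenever
$|B|\le2^{-j}n$.

\emph{Step 4 (contraction).}  Given $|B|\le n/2$, put $B^{(0)}:=B$ and
$B^{(i+1)}:=S_b(B^{(i)})$.  By~\eqref{eq:expansion}, $|B^{(j)}|\le2^{-j}n$.  From
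a state outside $B^{(i+1)}$, every action lands outside $B^{(i)}$ with
probability at least $1/b$.  Hence, for some $t=O(L)$, every product $\Pi$ of
$t$ policy kernels satisfies
\[
\Pi\one_B\le1-p\quad\text{for all }|B|\le n/2,\qquad
p:=b^{-j}/2=(\ln L)^{-O(1)}.
\]
In particular, no policy has two recurrent classes.  Let $u:=v-v'$ have median
$\bar u$.  Applying the display to $\{u>\bar u\}$ and $\{u<\bar u\}$ gives
\[
(1-p)\min u+p\bar u\le\Pi u\le(1-p)\max u+p\bar u .
\]
By~\eqref{eq:sandwich}, every $t$ steps of $F$ contract the span by $1-p$.  The
sum in~\eqref{eq:mixing} is thus at most $(t/p)\spn(u)\le L^2\spn(u)$.
\end{proof}

\end{document}
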